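# The Exact Value of Partial Labels in Generative Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial labeling is a common way to reduce the cost of training structured predictors, but the accuracy that a labeling policy delivers depends on the unknown model. We determine exactly what the graph of a Markov random field implies about this accuracy. The Fisher information matrices of the label subsets obey an explicit system of semidefinite constraints and, up to closure, no others. In particular, a partially labeled example is worth precisely $1-\vartheta$ fully labeled examples in the worst case, where $\vartheta$ is a weighted Lovász number of the regions left unlabeled.

We also establish two sharp thresholds. The number of labels per example needed for a positive worth is exactly the treewidth plus one. On the square grid, random labeling retains a constant fraction of the information in every model when the unlabeled sites are subcritical for percolation, and may retain an exponentially small fraction when they are supercritical. The positive results hold for finite samples, without assumptions on mixing, the potentials or the label sets.

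## 1 Introduction

In structured prediction each training example carries many labels, one for every word of a sentence or pixel of an image. Semi-supervised learning (SSL) can use examples in which any subset of these labels is present. Whoever collects the data must therefore choose a labeling policy, a rule that decides which labels to obtain.

Dillon, Balasubramanian and Lebanon [8] introduced stochastic labeling policies and expressed the asymptotic variance of the resulting estimator through Fisher information. They asked which policies combine high accuracy with low cost. Their formula evaluates a policy at one parameter value of one model. It leaves open what can be promised beforehand, when only the dependency graph of the labels is known. We address this through the following questions.

*Q1: Comparison.* When is one policy guaranteed to be as informative as another, up to a given factor?

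*Q2: Value.* How many fully labeled examples is a partially labeled example guaranteed to be worth?

*Q3: Labels per Example.* How many labels must be obtained from the same example for that worth to be positive?

*Q4: Random Labeling.* What fraction of randomly placed labels gives a guarantee that does not deteriorate as the graph grows?

*Q5: Tradeoff.* What is the best guarantee for a given cost, and can adaptive labeling improve it?

*Q6: Practical Algorithms.* What do the answers imply for finite samples and for the EM algorithm?

Our central result answers Q1 completely. It describes all patterns of Fisher information that can occur on a given graph (Proposition 1). The answer to Q2 is then an exact formula in terms of the Lovász number (Proposition 2). The answer to Q3 is the treewidth plus one (Proposition 4). On the square grid the answer to Q4 is $1-p_c\approx 0.407$, where $p_c$ is the site percolation threshold (Propositions 5 and 6).

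The characterization rests on two facts. The scores that are lost in separated unlabeled regions are orthogonal. Conversely, every system of vectors with this orthogonality pattern can be built into a Markov random field. The positive result on random labeling needs an additional argument, which gives an inequality between Hellinger distances for any two fields on the graph.

## 2 Related Work

The relative value of labeled and unlabeled data was studied for mixtures by Castelli and Cover [5] and for structured models in [8]. Ning et al. [21] compare partial and complete annotation through mutual information. Krause and Guestrin [17] compute optimal observation plans for a given chain model, and Ma and Candès [20] optimize labeling probabilities for a given estimation problem. The identity that expresses lost information as a conditional variance, and its connection to EM, are classical [7].

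The closest model-free inequalities come from factorizations. Daskalakis and Pan [6] bound the squared Hellinger distance between two Bayesian networks by a sum over local marginals. Ding, Daskalakis and Feizi [9] treat further divergences and Markov random fields. Such bounds give sufficient conditions on a policy. Ibinson, Linden and Winter [15] showed that, in the absence of a graph, the relative entropies of marginals satisfy no inequalities beyond monotonicity. Galicza and Pete [10] study the opposite direction, bounding from above what a sparse set of spins reveals.

Algorithms that learn Markov random fields from randomly erased samples [12, 14] or from low order statistics [16] assume bounded potentials, and their guarantees deteriorate with that bound. Our results concern information rather than computation and are uniform over all potentials.

The number $\vartheta$ is due to Lovász [18]. Its role here resembles its role as a bound on quantum correlations [4]. Orthogonal representations were linked to graph connectivity in [19], and brambles were used to show that local methods require bounded treewidth in constraint satisfaction [2]. To our knowledge, the characterization of Fisher information, the formula for the value of a policy and the two thresholds are new.

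## 3 Labeling Policies and Their Information

Let $G$ be a connected graph with vertex set $V$, $|V|=m$. A *field* on $G$ is a strictly positive distribution $p(x,y)$, $y=(y_v)_{v\in V}$, on a finite product space, such that $p(y|x)$ factorizes over the cliques of $G$ for every $x$. A *model* on $G$ is a smooth family of fields $p_\theta$, $\theta\in\Theta\subset\mathbb R^r$, with an interior true value $\theta_0$. We place no bound on the potentials or on the sizes of the label sets. HMMs and Boltzmann chains are models on a path.

A *policy* $\wp$ is the distribution of a random set $S\subseteq V$, drawn independently of the data. As in [8], the estimator maximizes

$$\ell_n(\theta)=\sum_{i=1}^n\log p_\theta\big(X^{(i)},Y^{(i)}_{S^{(i)}}\big).\tag{1}$$

Under the usual regularity conditions its asymptotic variance is $\Sigma_\wp^{-1}$, where

$$\Sigma_\wp=\operatorname{Var}\big(\nabla\log p_{\theta_0}(X)\big)+J_\wp,\qquad J_\wp=\mathbb E_{S\sim\wp}J_S,\qquad J_S=\operatorname{Var}\big(\nabla\log p_{\theta_0}(Y_S|X)\big).$$

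For conditional models such as CRFs the first term is absent. The all-or-nothing policy, which labels a whole example with probability $\lambda$, has $J_\wp=\lambda J_V$.

**Definition 1.** The *value* $\operatorname{val}(\wp)$ is the largest $c$ such that $J_\wp\succeq cJ_V$ in every model on $G$.

Thus $n$ examples labeled by a policy of value $c$ are asymptotically at least as useful as $cn$ fully labeled and $(1-c)n$ unlabeled examples, in every model and for every smooth function of the parameter.

We use the following graph terminology.

- A *region* is a nonempty connected set $C\subseteq V$. Its outside neighbors form $\partial C$, and $\bar C=C\cup\partial C$.
- Two regions *touch* if they intersect or are joined by an edge.
- A *packing* is a family of regions no two of which touch.
- A *bramble* is a family of regions every two of which touch.
- The *holes* of $S$ are the connected components of $G-S$. They form a packing $\mathcal H(S)$.

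For a packing $\mathcal F$ with union $U$, the Markov property reads

$$p(y_U|x,y_{V\setminus U})=\prod_{C\in\mathcal F}p(y_C|x,y_{\partial C}).\tag{2}$$

Let $T=\nabla\log p_{\theta_0}(Y|X)$, so that $\nabla\log p_{\theta_0}(Y_S|X)=\mathbb E[T|X,Y_S]$. The score lost in a region $C$ is

$$T_C=T-\mathbb E[T|X,Y_{V\setminus C}]=\nabla\log p_{\theta_0}(Y_C|X,Y_{\partial C}).\tag{3}$$

By (2), $T-\mathbb E[T|X,Y_S]$ is the sum of the $T_C$ over $C\in\mathcal H(S)$. These terms are independent and centered given $(X,Y_S)$. Hence

$$\operatorname{Var}(T|X,Y_S)=\sum_{C\in\mathcal H(S)}\operatorname{Var}(T|X,Y_{V\setminus C}),\tag{4}$$

and taking expectations gives

$$J_S=J_V-\sum_{C\in\mathcal H(S)}\mathbb E\,T_CT_C^\top.\tag{5}$$

## 4 A1: Comparison

Every comparison between policies is a statement about the family $(J_S)_{S\subseteq V}$. In this section we determine which families occur.

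**Definition 2.** A *score system* assigns to each region $C$ a real matrix $\Psi_C$, with $r$ columns and a common number of rows, such that

1. $\Psi_C^\top\Psi_D=0$ whenever $C$ and $D$ do not touch;
2. $\Psi_C^\top\Psi_D=\Psi_C^\top\Psi_C$ whenever $C\subseteq D$.

**Proposition 1.** *A family $(J_S)_{S\subseteq V}$ of $r\times r$ matrices is a limit of the information families of models on $G$ if and only if some score system satisfies*

$$J_S=\Psi_V^\top\Psi_V-\sum_{C\in\mathcal H(S)}\Psi_C^\top\Psi_C\qquad\text{for all }S\subseteq V.\tag{6}$$

Sufficiency comes from the following construction, which we will use again later.

**Lemma 1.** *Assign to each region $C$ a subspace $U_C$ of a Euclidean space, with $U_C\perp U_D$ whenever $C$ and $D$ do not touch. Let $\Pi_C$ be the orthogonal projection onto $\sum_{D\subseteq C}U_D$, and let $\Psi$ be a matrix with $r$ columns in that space. There is a sequence of models on $G$, with constant $X$, along which for every region $C$*

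$$\mathbb E\,\big\|\operatorname{Var}(T|Y_{V\setminus C})-\Psi^\top\Pi_C\Psi\big\|\to0.$$

*Proof.* Let the columns of $W$ list a basis of every $U_C$, and let $C_i$ be the region to which column $i$ belongs. For $\eta>0$ consider the Gaussian family

$$f_\theta(z)\propto\exp\Big(-\tfrac12z^\top(W^\top W+\eta I)z+\theta^\top\Psi^\top Wz\Big),\qquad\theta_0=0.$$

Its score is $T=\Psi^\top Wz$.

Let the label $Y_v$ hold a copy of each coordinate $z_i$ with $v\in C_i$. On every edge impose the constraint that copies of the same coordinate agree. Each $C_i$ is connected, so the labelings that satisfy the constraints correspond one to one to the vectors $z$. A term $z_iz_j$ appears in the exponent only if $C_i$ and $C_j$ touch. It can therefore be read from the labels at a single vertex or a single edge. The distribution of $Y$ thus factorizes over the vertices and edges of $G$.

Conditioning on $Y_{V\setminus C}$ leaves free exactly the coordinates with $C_i\subseteq C$. Let $W_C$ consist of the corresponding columns. The free coordinates have conditional precision matrix $W_C^\top W_C+\eta I$, so

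$$\operatorname{Var}(T|Y_{V\setminus C})=\Psi^\top W_C(W_C^\top W_C+\eta I)^{-1}W_C^\top\Psi.$$

This tends to $\Psi^\top\Pi_C\Psi$ as $\eta\to0$.

It remains to make the model finite and positive. Fix $\eta$ and restrict each coordinate to $\{j/N:j\in\mathbb Z,\ |j|\le N^2\}$. By convergence of Riemann sums, the conditional variances tend to their Gaussian values as $N\to\infty$, uniformly when the conditioned coordinates range over a bounded set. The fourth moments of $z$ stay bounded, so the conditional variances are bounded in $L^2$ and converge in $L^1$.

Finally fix $N$ and give each violated constraint a small positive weight in place of zero. The state space is finite. As this weight tends to zero, the conditional variances converge at the labelings that satisfy the constraints, and the remaining labelings have vanishing probability. A diagonal sequence completes the proof. ∎

*Proof of Proposition 1.* Given a model, let $\Psi_C$ have rows $\sqrt{p_{\theta_0}(x,y)}\,T_C(x,y)^\top$, so that $\Psi_C^\top\Psi_D=\mathbb E\,T_CT_D^\top$. By (3), $T_C$ is orthogonal to every function of $(X,Y_{V\setminus C})$. If $D$ does not touch $C$, then $T_D$ is such a function because it depends only on $(X,Y_{\bar D})$. If $C\subseteq D$, then

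$$T_D-T_C=\mathbb E[T|X,Y_{V\setminus C}]-\mathbb E[T|X,Y_{V\setminus D}]$$

is such a function. We therefore have a score system. Since $T_V=T$, equation (5) gives (6).

The conditions in Definition 2 and (6) are linear in the positive semidefinite Gram matrix of all the columns. Condition 2 implies $\Psi_C^\top\Psi_C\preceq\Psi_V^\top\Psi_V=J_V$, so this Gram matrix stays bounded along a convergent sequence of families. Passing to a subsequence shows that limits also have the form (6).

Conversely, given a score system, apply Lemma 1 with $U_C$ the column space of $\Psi_C$ and $\Psi=\Psi_V$. The columns of $\Psi_C$ lie in the range of $\Pi_C$, and condition 2 gives $\Psi_D^\top(\Psi_V-\Psi_C)=0$ for all $D\subseteq C$. Thus $\Pi_C\Psi_V=\Psi_C$. The models of Lemma 1 then satisfy $\mathbb E\,T_CT_C^\top\to\Psi_C^\top\Psi_C$, and (5) yields (6) in the limit. ∎

An inequality $J_\wp\succeq cJ_{\wp'}$ holds in all models as soon as it holds in all one-parameter models, since we may restrict $\theta$ to a line. By Proposition 1, the best such $c$ is the value of a semidefinite program: minimize $J_\wp$ over the Gram matrices of score systems with $r=1$ and $J_{\wp'}=1$. For sequences this program has polynomial size, as a path has only $m(m+1)/2$ regions.

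## 5 A2: Value

When the second policy is complete labeling, the program reduces to a classical one. Put $w_C=P(C\in\mathcal H(S))$ and define

$$\vartheta(\wp)=\max\sum_Cw_C\langle u_C,\psi\rangle^2.\tag{7}$$

The maximum is over unit vectors $\psi$ and $u_C$ with $u_C\perp u_D$ whenever $C$ and $D$ do not touch. This is the weighted Lovász number [13, Section 9.3] of the graph whose vertices are the regions and whose edges are the non-touching pairs.

**Proposition 2.** *For every graph and every policy,*

$$\operatorname{val}(\wp)=1-\vartheta(\wp).$$

*Proof.* Consider a one-parameter model, scaled so that $J_V=1$, with score system $(\psi_C)$. Take $\psi=\psi_V$ and $u_C=\psi_C/\|\psi_C\|$, using a new orthogonal direction when $\psi_C=0$. Condition 2 gives $\langle u_C,\psi\rangle^2=\|\psi_C\|^2$. By (6),

$$1-J_\wp=\sum_Cw_C\|\psi_C\|^2\le\vartheta(\wp).$$

For the converse, take optimal vectors in (7) and apply Lemma 1 with $U_C=\operatorname{span}(u_C)$ and $\Psi=\psi$. Along the resulting models,

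$$J_V\to\|\Pi_V\psi\|^2\le1,\qquad J_V-J_\wp\to\sum_Cw_C\|\Pi_C\psi\|^2\ge\vartheta(\wp).$$

If $\vartheta(\wp)>0$, this gives $\limsup J_\wp/J_V\le1-\vartheta(\wp)$. If $\vartheta(\wp)=0$, then $S=V$ almost surely and the value is 1. ∎

Brambles supply simple feasible points for (7). The regions that contain a member of a bramble $\mathcal B$ pairwise touch. Set $u_C=\psi$ for these regions and give every other region a new orthogonal direction. If $S$ misses a member of $\mathcal B$, some hole contains that member. Therefore

$$\operatorname{val}(\wp)\le P(S\text{ meets every member of }\mathcal B).\tag{8}$$

For sequences and trees the best such bound is exact.

**Proposition 3.** *If $G$ is chordal, then $\operatorname{val}(\wp)=\min_QP(Q\subseteq S)$, where $Q$ ranges over the maximal cliques.*

*Proof.* The maximal cliques of a chordal graph can be arranged in a tree so that those containing any given vertex form a subtree [11]. The cliques that meet a region then also form a subtree, and two regions touch exactly when their subtrees intersect.

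Intersection graphs of subtrees are chordal [11], and complements of chordal graphs are perfect. In a perfect graph the weighted Lovász number equals the largest weight of an independent set [13]. So $\vartheta(\wp)$ is the largest weight of a bramble.

Pairwise intersecting subtrees have a common node. Every bramble is therefore contained in the bramble of all regions that meet some maximal clique $Q$. At most one hole meets $Q$, so the weight of this bramble is $P(Q\not\subseteq S)$. ∎

For a first order chain the value is $\min_tP(t,t+1\in S)$. Labeling each token independently with probability $\lambda$ has value exactly $\lambda^2$, for every length $m\ge2$. For a chain of order $d$ with $m>d$ it has value $\lambda^{d+1}$. This quantifies the informal recommendation in [8] to label contiguous subsequences.

Graphs with chordless cycles can behave differently. Let $G$ be a 5-cycle, and leave a uniformly random pair of non-adjacent vertices unlabeled. The holes are the five singletons, each of weight $2/5$, and their non-touching pairs form a 5-cycle. The Lovász number of that graph is $\sqrt5$ [18], so

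$$\operatorname{val}(\wp)=1-2/\sqrt5\approx0.106.$$

This guarantee cannot be derived from the chain rule and data processing alone, because it fails for KL divergence. To see this, let $p$ be concentrated on the all-zero labeling. Let $q$ forbid adjacent ones and give each one a weight $e^\beta$. Then $D(p\|q)=2\beta+O(1)$, while the divergence on each labeled triple tends to $\log5$ as $\beta\to\infty$. Small perturbations make both fields positive.

## 6 A3: Labels per Example

An annotator is often able to label only a small part of each example. We now determine how small that part may be. Let $\tau$ be the treewidth of $G$.

**Proposition 4.** *A policy with positive value and $|S|\le k$ exists if and only if $k\ge\tau+1$. For $k=\tau+1$, a value of at least $1/(m-\tau)$ is attainable.*

*Proof.* By the theorem of Seymour and Thomas [23], a graph of treewidth $\tau$ has a bramble such that no set of $\tau$ vertices meets all its members. If $k\le\tau$, then (8) gives value zero.

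Now let $B_1,\dots,B_N$ be the bags of any tree decomposition, listed so that parents precede children. Let $A_j$ be the intersection of $B_j$ with its parent, and $A_1=\emptyset$. Then

$$p(y|x)=\prod_jp(y_{B_j\setminus A_j}|x,y_{A_j}).$$

The scores of these factors are martingale differences, so

$$J_V=\sum_j(J_{B_j}-J_{A_j})\preceq\sum_jJ_{B_j}.\tag{9}$$

A uniformly random bag thus has value at least $1/N$. There is always a decomposition with $N=m-\tau$ bags of size $\tau+1$, in which adjacent bags share $\tau$ vertices [3]. ∎

Consistency is a much weaker property than positive value. A minimal pairwise exponential family is determined by its edge marginals, so labeling one random edge is a consistent policy in the sense of [8]. Yet its value is zero as soon as $G$ contains a cycle.

## 7 A4: Random Labeling

We turn to the policy $\wp_\lambda$ that labels each vertex independently with probability $\lambda>0$. Its holes are the clusters of site percolation with parameter $1-\lambda$. Let $C_v$ be the hole containing $v$, with $C_v=\emptyset$ if $v\in S$.

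Write $H^2(p,q)=1-\sum\sqrt{pq}$ for the squared Hellinger distance. Given two fields $p,q$ on $G$ over the same space, let $h(S)$ be the squared Hellinger distance between their marginals on $(X,Y_S)$.

**Proposition 5.** *Suppose that $G$ has maximum degree at most $\Delta$, and that $\mathbb E\,e^{2\delta|C_v|}\le M$ for some $\delta>0$ and all $v$. There is $\kappa=\kappa(\Delta,\lambda,\delta,M)>0$ such that any two fields on $G$ satisfy*

$$\mathbb E_{S\sim\wp_\lambda}\,h(S)\ge\kappa\,h(V).\tag{10}$$

*In particular, $\operatorname{val}(\wp_\lambda)\ge\kappa$.*

The idea is that what is lost in a hole of one example can be seen in other examples, where that region and its boundary happen to be labeled. For large regions this is too rare. We therefore fill the small holes first and then repeat the argument.

For a region $C$, define the random variable

$$h_C=H^2\big(p(Y_C=\cdot\,|X,Y_{\partial C}),\,q(Y_C=\cdot\,|X,Y_{\partial C})\big)\in[0,1].$$

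We write $\mathbb E_p$ for expectation over $(X,Y)\sim p$. The first lemma is a Hellinger substitute for (5).

**Lemma 2.** *Let $\mathcal F$ be a packing with union $U$, and let $R\subseteq V$ contain $\bar C$ for every $C\in\mathcal F$. Put $g=\mathbb E_p\min\{1,\sum_{C\in\mathcal F}h_C\}$. Then*

$$g\le7h(R)\qquad\text{and}\qquad h(R)\le2h(R\setminus U)+2g.$$

*Proof.* The set $A=R\setminus U$ contains every $\partial C$. Under either field, the conditional law of $Y_U$ given $(X,Y_A)$ is therefore the product in (2).

Let $p_R,q_R$ be the marginals on $(X,Y_R)$, and let $\rho=p(x,y_A)\,q(y_U|x,y_A)$. Then $H^2(\rho,q_R)=h(A)\le h(R)$, and

$$H^2(p_R,\rho)=\mathbb E_p\Big[1-\prod_{C\in\mathcal F}(1-h_C)\Big]\in\big[(1-e^{-1})g,\ g\big].$$

The triangle inequality for $H$ gives both $h(R)\le2h(A)+2g$ and $(1-e^{-1})g\le4h(R)$. ∎

**Lemma 3.** *Let $R\subseteq V$ be a random set, independent of the data, and let $\ell\ge1$. Suppose the events $\{\bar C\subseteq R\}$ and $\{\bar D\subseteq R\}$ are independent whenever $\operatorname{dist}(C,D)>\ell$. Let $z_C\ge0$ and $Z\ge1$ satisfy $\sum_{C\ni v}|C|z_C\le Z$ for all $v$. Then, with $b=(\Delta+1)^\ell$,*

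$$\mathbb E_p\min\Big\{1,\sum_Cz_C\,P(\bar C\subseteq R)\,h_C\Big\}\le224\,bZ\;\mathbb E\,h(R).$$

*Proof.* Mark each region $C$ independently with probability $\xi_C=z_C/(2bZ)$. At most $b|C|$ vertices lie within distance $\ell$ of $C$, so

$$\sum_{\substack{D:\ \operatorname{dist}(C,D)\le\ell\\ |D|\ge|C|}}\xi_D\le b|C|\max_v\sum_{D\ni v}\frac{|D|}{|C|}\xi_D\le\frac12.\tag{11}$$

Call $C$ *active* if it is marked and $\bar C\subseteq R$. This has probability $a_C=\xi_CP(\bar C\subseteq R)$. Let $\mathcal F$ consist of the active regions that touch no other marked region of equal or larger size. Then $\mathcal F$ is a packing, and $P(C\in\mathcal F)\ge a_C/2$ by (11).

Fix $(X,Y)$ and put $\mu=\sum_Ca_Ch_C$ and $F=\sum_{C\in\mathcal F}h_C$. We have $\mu/2\le\mathbb EF\le\mu$, and

$$\mathbb EF^2\le\sum_{C,D}h_Ch_D\,P(C\text{ and }D\text{ are active})\le2\mu+\mu^2.$$

The last bound has three parts.

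- The terms with $C=D$ contribute at most $\mu$.
- The pairs at distance greater than $\ell$ contribute at most $\mu^2$, by independence.
- Every other pair with $|D|\ge|C|$ contributes at most $a_Ch_C\xi_D$. By (11) and symmetry, these remaining pairs total at most $\mu$.

For $\mu>0$ the Cauchy–Schwarz inequality now gives

$$\mathbb E\min\{1,F\}\ge\mathbb E\frac F{1+F}\ge\frac{(\mathbb EF)^2}{\mathbb EF+\mathbb EF^2}\ge\frac{\mu}{4(3+\mu)}\ge\frac{\min\{1,\mu\}}{16}.$$

Averaging over $(X,Y)$ and using the first inequality of Lemma 2, we obtain $\mathbb E_p\min\{1,\mu\}\le112\,\mathbb E\,h(R)$. The sum in the statement equals $2bZ\mu$, and $\min\{1,2bZ\mu\}\le2bZ\min\{1,\mu\}$. ∎

*Proof of Proposition 5.* Choose an integer $s\ge1$ so large that $\pi=Me^{-2\delta s}$ is less than 1 and satisfies $(1-\pi)^{\Delta+1}\ge e^{-\delta}$. By Markov's inequality, $P(|C_v|>s)\le\pi$. Let

$$S^+=\{v:|C_v|\le s\}$$

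be the set obtained from $S$ by filling its holes of size at most $s$. The constants $K_1,K_2$ below depend only on $\Delta,\lambda,\delta,M$.

We first compare $S^+$ with $S$. Apply the second inequality of Lemma 2 with $R=S^+$ and the packing of small holes. Averaging over $S$ and using the concavity of $\min\{1,\cdot\}$,

$$\mathbb E\,h(S^+)\le2\,\mathbb E\,h(S)+2\,\mathbb E_p\min\Big\{1,\sum_{|C|\le s}w_Ch_C\Big\}.$$

For $|C|\le s$ we have $P(\bar C\subseteq S)\ge\lambda^{(\Delta+1)s}$. Apply Lemma 3 with $R=S$, $\ell=2$ and $z_C=w_C\lambda^{-(\Delta+1)s}1_{\{|C|\le s\}}$. Since $\sum_{C\ni v}w_C\le1$, we may take $Z=s\lambda^{-(\Delta+1)s}$. This bounds the last term and gives

$$\mathbb E\,h(S^+)\le K_1\,\mathbb E\,h(S).\tag{12}$$

We next compare $V$ with $S^+$. Lemma 2 with $R=V$ and the packing of all holes gives in the same way

$$h(V)\le2\,\mathbb E\,h(S)+2\,\mathbb E_p\min\Big\{1,\sum_Cw_Ch_C\Big\}.\tag{13}$$

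The event $\{v\in S^+\}$ is increasing in $S$ and depends only on the vertices within distance $s$ of $v$. Increasing events of a product measure are positively correlated, by Harris's inequality. Hence

$$P(\bar C\subseteq S^+)\ge(1-\pi)^{(\Delta+1)|C|}\ge e^{-\delta|C|}.$$

Apply Lemma 3 with $R=S^+$, $\ell=2s+2$ and $z_C=w_Ce^{\delta|C|}$. We may take $Z=\max\{1,M/\delta\}$, because

$$\sum_{C\ni v}|C|z_C=\mathbb E\,|C_v|e^{\delta|C_v|}\le M/\delta.$$

The last term of (13) is thus at most $K_2\,\mathbb E\,h(S^+)$. Together with (12), this proves (10) with $\kappa=1/(2+K_1K_2)$.

For the value, take $p=p_{\theta_0}$ and $q(x,y)=p_{\theta_0}(x)\,p_{\theta_0+\epsilon a}(y|x)$ with $a\in\mathbb R^r$. Then $h(S)=\epsilon^2a^\top J_Sa/8+o(\epsilon^2)$, and we let $\epsilon\to0$ in (10). ∎

Comparison with a branching process shows that the hypothesis holds on all graphs of maximum degree $\Delta$ when $(1-\lambda)(\Delta-1)<1$. On lattices it holds throughout the subcritical phase. Indeed, for site percolation below the critical probability on a quasi-transitive graph, the cluster size has an exponential tail [1].

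On the square grid this range cannot be improved, except possibly at its endpoint. Let $p_c$ be the critical probability of site percolation on $\mathbb Z^2$, numerically about $0.593$.

**Proposition 6.** *Let $G$ be the $L\times L$ grid. There are positive constants $\kappa,c,c'$, depending only on $\lambda$, such that*

$$\operatorname{val}(\wp_\lambda)\ge\kappa\quad\text{if }\lambda>1-p_c,\qquad\qquad\operatorname{val}(\wp_\lambda)\le c'e^{-cL}\quad\text{if }\lambda<1-p_c.$$

*The upper bound holds even if Definition 1 is restricted to models with 61 possible labels per site.*

*Proof.* The lower bound follows from Proposition 5 and [1].

For the upper bound, give each site four ports, one per direction. Use three colors, named after the left, top and right sides of the grid. A label is one of the following:

- a *blank*, which uses no port;
- a *relay*, with a color, an in-port and a different out-port (36 choices);
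- a *source*, with three distinct out-ports, one of each color (24 choices).

Call a labeling *valid* if it meets two local conditions. On each edge, either both ports are unused, or an out-port faces an in-port of the same color. A port facing out of the grid is either unused or is an out-port whose color names that side.

In a valid labeling each source starts three paths. A relay has a single in-port and a source has none, so these paths cannot merge or revisit a site. Each therefore leaves the grid through the side named by its color.

The number $N$ of sources is at most one. To see this, add an outer vertex for each of the three sides, joined to all sites on that side, and one further vertex joined to these three. The resulting graph is planar. Two sources would give a subdivision of $K_{3,3}$ in it.

Now consider

$$p_\theta(y)\propto1_{\{y\text{ valid}\}}\ \epsilon^{\#\{\text{non-blank sites}\}}\,(Ae^\theta)^{N(y)},\qquad\theta_0=0.$$

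Its score is $N-\mathbb EN$, so $J_V=\pi(1-\pi)$ with $\pi=P(N=0)$.

Suppose $S$ has a hole that meets all three sides. Take a spanning tree of this hole and attach the three outer vertices to it as leaves. The smallest subtree containing these leaves consists of three paths from one site. So some valid labeling has a source and is blank on $S$. Put

$$a=P(Y_S\text{ blank},\,N=0),\qquad b=P(Y_S\text{ blank},\,N=1).$$

Keeping only the contribution of blank $Y_S$, we have

$$J_V-J_S=\mathbb E\operatorname{Var}(N|Y_S)\ge\frac{ab}{a+b}.$$

As $A\to\infty$ we have $a\le\pi\to0$, while $b$ has a positive limit. The ratio $a/\pi$ does not depend on $A$ and tends to 1 as $\epsilon\to0$. Letting first $A\to\infty$ and then $\epsilon\to0$ gives $J_S/J_V\to0$, simultaneously for all such $S$. By continuity, the zero potentials may be replaced by small positive ones. Hence

$$\operatorname{val}(\wp_\lambda)\le P(\text{no hole meets all three sides}).$$

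Such a hole exists whenever the unlabeled sites cross the grid both horizontally and vertically. If they fail to do so, the labeled sites cross the grid in the lattice with diagonal edges added. That lattice has critical probability $1-p_c$ [22]. For $\lambda<1-p_c$, the exponential tail from [1] bounds the probability of such a crossing by $c'e^{-cL}$. ∎

Thus labeling a random 45% of the pixels retains a fixed fraction of the information in every grid model of every size, whereas labeling 35% carries no such guarantee. The unfavorable models have potentials that grow with $L$, so they do not conflict with [12, 14]. We leave open the critical case $\lambda=1-p_c$, and whether the percolation condition is also necessary in three or more dimensions.

## 8 A5: Tradeoff

As in [8], we take the cost of a policy to be its expected number of labels. The ratio $\mathbb E|S|/\operatorname{val}(\wp)$ is then the guaranteed price of the information in one complete example. By Proposition 4 this price is infinite with at most $\tau$ labels per example. With $O(\tau/\epsilon)$ labels per example it can be brought within a factor $1+\epsilon$ of its minimum.

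**Proposition 7.** *Every policy satisfies $\mathbb E|S|\ge m\operatorname{val}(\wp)$, with equality for all-or-nothing policies. For every $k\ge\tau+2$ there is a policy with $|S|\le k$ and*

$$\frac{\mathbb E|S|}{\operatorname{val}(\wp)}\le\Big(1+\frac{2(\tau+1)}{k-\tau-1}\Big)m.$$

*Proof.* Applying (8) to the bramble $\{\{v\}\}$ gives $\operatorname{val}(\wp)\le P(v\in S)$. Summing over $v$ proves the first inequality. An all-or-nothing policy has cost $\lambda m$ and value $\lambda$.

For the second claim put $t=k-\tau-1$. Root the decomposition with $m-\tau$ bags from the proof of Proposition 4. While its tree has more than $t$ edges, choose a deepest node with at least $\lceil t/2\rceil$ edges below it. Each branch below this node has at most $\lceil t/2\rceil$ edges. We can therefore detach a union of branches with between $\lceil t/2\rceil$ and $t$ edges, keeping a copy of the node on both sides.

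This splits the edges into $N\le1+2m/t$ subtrees. The bags of a subtree with $e\le t$ edges have a union $B_j$ of size $\tau+1+e\le k$. In reverse order of detachment, each $B_j$ meets the earlier ones in a single original bag, which lies within one of them. So the $B_j$ form a tree decomposition. By (9), choosing one uniformly gives

$$\frac{\mathbb E|S|}{\operatorname{val}(\wp)}\le\sum_j|B_j|=N(\tau+1)+(m-\tau-1)\le m+\frac{2(\tau+1)m}t.\qquad∎$$

One might hope to improve these guarantees by estimating the model first, as in the two stage algorithm of [8], or by reacting to the labels already seen. An *adaptive rule* requests the labels of an example one at a time. It may use previous answers, random coins and full knowledge of the model and of $\theta_0$. The next result shows that none of this helps in the worst case.

**Proposition 8.** *Let $\mathcal P$ be a nonempty compact convex set of policies, such as those with $|S|\le k$ and $\mathbb E|S|\le b$. Let $v^*=\max_{\wp\in\mathcal P}\operatorname{val}(\wp)$. For every $\epsilon>0$ there is a single one-parameter model on $G$, with constant $X$ and $J_V>0$, with the following property. Every adaptive rule whose final labeled set has its distribution under $\theta_0$ in $\mathcal P$ obtains Fisher information at most $(v^*+\epsilon)J_V$.*

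*Proof.* Let $\mathcal J$ be the set of vectors $(\|\psi_C\|^2)_C$ arising from score systems with $r=1$ and $\|\psi_V\|=1$. It is a linear image of a compact convex set of Gram matrices. By Propositions 1 and 2,

$$\vartheta(\wp)=\max_{j\in\mathcal J}\sum_Cw_Cj_C,$$

and $w$ is linear in $\wp$. The minimax theorem provides one $j^*\in\mathcal J$ with $\sum_Cw_Cj_C^*\ge1-v^*$ for all $\wp\in\mathcal P$. As in the proof of Proposition 1, Lemma 1 gives models with $J_V\to1$ in which $\operatorname{Var}(T|Y_{V\setminus C})\to j_C^*$ in $L^1$ for every $C$.

Fix the coins of an adaptive rule. Each possible transcript, with labeled set $S$ and answers $y_S$, occurs exactly on the event $\{Y_S=y_S\}$. Its score is therefore $\mathbb E[T|Y_S=y_S]$. By (4), the information lost by the rule is

$$\mathbb E\sum_{C\in\mathcal H(S)}\operatorname{Var}(T|Y_{V\setminus C})\ \ge\ \sum_Cw_Cj_C^*-\sum_C\mathbb E\big|\operatorname{Var}(T|Y_{V\setminus C})-j_C^*\big|,$$

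where $w$ comes from the distribution of the final set $S$. The first sum on the right is at least $1-v^*$. The second tends to zero and does not depend on the rule. ∎

In particular, the treewidth threshold of Proposition 4 also holds for adaptive rules that know the model.

## 9 A6: Practical Algorithms

The value of a policy can be computed before any data is collected. By the semidefinite formulation of the Lovász number [13],

$$\vartheta(\wp)=\max\Big\{\sum_{C,D}\sqrt{w_Cw_D}\,B_{CD}\ :\ B\succeq0,\ \operatorname{tr}B=1,\ B_{CD}=0\text{ if }C,D\text{ do not touch}\Big\}.$$

Only regions of positive weight are needed. A policy that mixes $N$ labeling patterns has at most $Nm$ of them, so its value can be computed to any prescribed precision in polynomial time on every graph. Since $\vartheta$ is convex in $\wp$, choosing the best mixture under a budget is a convex program.

The same number governs the EM algorithm for (1). Let $\Sigma_V$ be the information matrix under complete labeling, assumed invertible. The Jacobian of the population EM map at $\theta_0$ is $\Sigma_V^{-1}(\Sigma_V-\Sigma_\wp)$ [7]. Proposition 2 gives

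$$0\preceq\Sigma_V-\Sigma_\wp\preceq\vartheta(\wp)J_V\preceq\vartheta(\wp)\Sigma_V.$$

The local convergence rate of EM is therefore at most $\vartheta(\wp)$ in every model on $G$. The models in the proof of Proposition 2 approach this rate.

Finally, inequality (10) transfers any Hellinger guarantee for the observed data to the complete model. The basic case is as follows.

**Proposition 9.** *Suppose a policy satisfies $\mathbb E\,h(S)\ge\kappa h(V)$ for all pairs of fields on $G$. Let $\hat p$ maximize the likelihood (1) over a finite set $\mathcal M$ of fields that contains the true field $p$. For every $n$, with probability at least $1-\alpha$,*

$$H^2(\hat p,p)\le\frac{\log(|\mathcal M|/\alpha)}{\kappa n}.$$

*Proof.* Fix $q\in\mathcal M$. Markov's inequality, applied to the square root of the likelihood ratio, gives

$$P\big(\ell_n(q)\ge\ell_n(p)\big)\le\big(1-\mathbb E\,h(S)\big)^n\le e^{-\kappa nH^2(p,q)}.$$

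Take a union bound over the fields $q$ that violate the claimed inequality. ∎

This is the standard bound for $\kappa n$ fully labeled examples. For a uniformly random bag of a tree decomposition with $N$ bags, the hypothesis holds with $\kappa=1/N$, since $h(V)\le\sum_jh(B_j)$ by [6]. For random labeling of a lattice with subcritical holes it holds by Proposition 5, with a constant $\kappa$ that depends only on the lattice and on $\lambda$.
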